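# Minimax Interaction Estimation from Summary Statistics in High Dimensional Quadratic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized interaction estimation (PIE) fits a quadratic regression from a few sample moments, chiefly the covariance matrix and a response-weighted covariance matrix. Its error does not vanish with the noise. We ask whether this is a defect of the estimate or of the moments. For Gaussian covariates, a fixed number of which are active, the answer depends on $m=n-p-1$, where $n$ is the sample size and $p$ the dimension. If $m\le0$, the moments determine every observation. If $m$ exceeds a power of $\log n$, the minimax error from these moments in the noiseless model is $\min(m^{1/2}n^{-3/4},n^{-1/2})$, up to logarithmic factors. Thus PIE makes essentially optimal use of its inputs once $m\ge\sqrt n$, and can be improved by a power of $n$ when $m$ is polynomially smaller. The improvement comes from reconstructing the most extreme observations. The lower bound comes from rotating the sample so that the interactions change and the moments do not.

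*AMS subject classifications:* 62C20, 62B15, 62J05.

*Keywords:* Interaction estimation; minimax rate; principal Hessian matrix; summary statistics.

## 1. INTRODUCTION

Regression data are often reduced to a few sample moments before they are analyzed or shared. In the linear model, least squares and the LASSO can be computed from first and second moments. In quadratic regression, least squares needs all fourth moments of the covariates, which are too numerous to store. Methods based on a much smaller summary are therefore attractive, and it is important to know what that summary loses.

### 1.1. Interaction Estimation through Moments

Consider $n$ independent observations from
$$Y=\alpha+(x-u)^\top\beta+(x-u)^\top\Omega(x-u)+\sigma\varepsilon,\qquad x\sim N_p(u,\Sigma),\tag{1.1}$$
where the symmetric matrix $\Omega$ contains the interactions. Many procedures work with the individual observations. See Bien, Taylor and Tibshirani (2013), Hao, Feng and Zhang (2018) and Wang, Chen and Jiang (2023) for methods, and Ye and Yang (2018) for minimax rates.

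Wang, Jiang and Zhu (2019) started instead from the identity
$$\Lambda:=E\{(Y-EY)(x-u)(x-u)^\top\}=2\Sigma\Omega\Sigma,$$
which also underlies the principal Hessian directions of Li (1992). With $\widehat\Sigma$ and $\widehat\Lambda$ the sample versions, their response-based PIE is
$$\widehat\Omega_\lambda\in\arg\min_B\ \operatorname{tr}(B^\top\widehat\Sigma B\widehat\Sigma)-\operatorname{tr}(B\widehat\Lambda)+\lambda\|B\|_1.\tag{1.2}$$
Tang, Fang and Dong (2020) studied the same criterion. These two papers are the closest to ours. Both prove upper bounds for (1.2).

### 1.2. Sufficiency and the Noiseless Model

Let $X$ be the $n\times(p+1)$ matrix with rows $(1,x_i^\top)$, and let $D=\operatorname{diag}(Y_1,\dots,Y_n)$. We call
$$T=(X^\top X,\ X^\top DX)$$
the *summary*. It is equivalent to $(\bar x,\bar Y,\widehat\Sigma,\widehat{\operatorname{cov}}(x,Y),\widehat\Lambda)$. These are the sample versions of the moments in the explicit formulas of Wang, Jiang and Zhu for $\alpha$, $\beta$ and $\Omega$.

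The loss from using $T$ is seen most clearly when $\sigma=0$. A sparse $\Omega$ is then determined exactly by the raw data, whereas PIE still has an error of order $n^{-1/2}$. Could another function of $T$ do better? To our knowledge this question has not been studied. It is related to reconstruction attacks (Kasiviswanathan, Rudelson and Smith, 2013), in which one secret attribute is recovered from released statistics while the other attributes are known. Here no individual value is known.

### 1.3. Our Contributions

Write $m=n-p-1$. For $m\le0$, a classical diagonalization argument shows that nothing is lost. Our main results concern $m>0$, and the rates below omit logarithmic factors.

1. For $m$ below $\sqrt n$, we construct an estimate from $T$ whose noiseless error is $m^{1/2}n^{-3/4}$. No tuning of PIE improves on $n^{-1/2}$.
2. For $m$ above a power of $\log n$, we prove that no estimate based on $T$ improves on $\min(m^{1/2}n^{-3/4},n^{-1/2})$. This holds even if $\Sigma$, the active covariates and the eigenvalues of $\Omega$ are known.

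The transition comes early. At $m=\sqrt n$, the summary still has a fraction $1-O(n^{-1/2})$ as many distinct entries as the raw data. Yet noiseless responses already give no better rate than noisy ones.

Section 2 presents the estimate and the theorems. Section 3 discusses their scope. The proofs are in the Appendix.

## 2. THE ESTIMATION PROCEDURE

### 2.1. The Rationale

**Proposition 1.** *Suppose that $X$ has rank $n$ and the responses are distinct. Then $T$ determines the observations up to their order. In model (1.1) with $\Sigma>0$ and $\Omega\ne0$, this holds almost surely whenever $n\le p+1$.*

The responses are generalized eigenvalues of the two matrices in $T$, and the eigenvectors give the covariates. This is Jennrich's simultaneous diagonalization (Harshman, 1970; Leurgans, Ross and Abel, 1993), and we claim no novelty for the argument.

When $m>0$, the same computation diagonalizes the compression of $D$ to a subspace of codimension $m$. Each eigenvector now mixes observations with similar responses. The extreme responses are widely spaced, however, and their eigenvectors remain concentrated on single observations. We will recover about $\sqrt n$ observations, each with error about $(m/n)^{1/2}$. Averaging these errors gives the rate $m^{1/2}n^{-3/4}$. Localization of extreme eigenvectors is known in other random matrix models; see Lee and Schnelli (2016).

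### 2.2. Interaction Estimation

Fix a candidate set $\mathcal A$ of covariates. Put $Z=[\mathbf 1,X_{\mathcal A}]$, with rows $z_i^\top$, and $q=|\mathcal A|+1$. We first turn the other covariates into pure noise. Define
$$U_1=Z(Z^\top Z)^{-1/2},\qquad \check X=(I-U_1U_1^\top)X_{\mathcal A^c},\qquad U_2=\check X(\check X^\top\check X)^{-1/2}.$$
Draw independent standard Gaussian matrices $\Xi_1$ and $\Xi_2$, with $q$ and $n-q$ rows and with $p+1-q$ columns. Set
$$W=U_1\Xi_1+U_2(\Xi_2^\top\Xi_2)^{1/2}.\tag{2.1}$$
The matrix $W$ equals $X$ times a matrix computable from $X^\top X,\Xi_1,\Xi_2$. Hence $W^\top W$, $W^\top DW$ and $Z^\top W$ are available from the summary. We solve
$$W^\top DWv=\mu\,W^\top Wv,\qquad v^\top W^\top Wv=1,\tag{2.2}$$
and treat $(\hat z,\mu)$, with $\hat z=Z^\top Wv$, as a reconstructed observation.

### 2.3. Implementation

Let $s$ bound the number of active covariates, that is, those appearing in (1.1). Let $c_0$ bound $\|\Omega\|_F$. Put $L=\log n$ and $n_0=\lfloor\sqrt n/L^6\rfloor$.

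**Algorithm 1.** Carry out Steps 1 and 2 for each $\mathcal A$ with $|\mathcal A|\le2s$.

1. Among the $n_0$ eigenvalues of (2.2) with largest modulus, retain those at distance more than $2L/\sqrt n$ from every other eigenvalue.
2. Minimize $\sum(\mu-\hat z^\top B\hat z)^2$ over symmetric $B$, summing over the retained pairs. Let $\widetilde\Omega_{\mathcal A}$ be the block of a minimizer indexed by $\mathcal A$, padded with zeros.
3. Choose $\widehat{\mathcal A}$ of size $s$ to minimize $\max\{\|\widetilde\Omega_{\mathcal A}-\widetilde\Omega_{\widehat{\mathcal A}}\|_F:\mathcal A\supseteq\widehat{\mathcal A},\ |\mathcal A|\le2s\}$.
4. Output the projection $\widetilde\Omega$ of $\widetilde\Omega_{\widehat{\mathcal A}}$ onto $\{\|B\|_F\le c_0\}$.

For fixed $s$, the running time is polynomial.

### 2.4. Asymptotic Properties

Fix $s\ge15$ and $c_0\ge1$, and let $p\ge2s$. We use the following conditions.

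- **(A1)** The eigenvalues of $\Sigma$ lie in $[c_0^{-1},c_0]$, and $\|u\|_\infty\le c_0$.
- **(A2)** At most $s$ covariates are active, $|\alpha|\le c_0$, $\|\beta\|_2\le c_0$ and $c_0^{-1}\le\|\Omega\|_F\le c_0$.
- **(A3)** The error $\varepsilon$ is standard normal and independent of $x$, and $0\le\sigma\le\sigma_0\le c_0$.

Define
$$\mathcal R(n,p,\sigma_0)=\inf_{\widehat\Omega}\ \sup_{\text{(A1)–(A3)}}\{E\|\widehat\Omega(T)-\Omega\|_F^2\}^{1/2},$$
where randomized estimates are allowed. Throughout, $n$ is sufficiently large, and the constants $c,C$ depend only on $s$ and $c_0$. **We write $a\lesssim b$ for $a\le CL^Cb$**, and $a\approx b$ if also $b\lesssim a$.

**Theorem 1.** *Under (A1)–(A3), if $1\le m\le\sqrt n/L^6$, then*
$$\{E\|\widetilde\Omega-\Omega\|_F^2\}^{1/2}\lesssim m^{1/2}n^{-3/4}+\sigma_0.$$

The next theorem shows that the rest of the summary cannot improve this rate.

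**Theorem 2.** *There is an absolute constant $b_0$ such that, for all $m\ge L^{b_0}$,*
$$\mathcal R(n,p,0)\gtrsim\min(m^{1/2}n^{-3/4},\,n^{-1/2}).$$
*The bound holds in the submodel with $\Sigma=I$, $u=\beta=0$ and $\alpha=0$, where $\Omega$ is supported on the first 15 covariates and has nonzero eigenvalues $\frac12,\frac12,-\frac12,-\frac12$.*

The proof uses integration by parts, as in the van Trees inequality (Gill and Levit, 1995) and the Malliavin calculus (Nualart, 2006). The raw data have infinite information here. The main work is to construct a motion of the data and the parameter that leaves $T$ fixed.

### 2.5. Connections to PIE

**Proposition 2.** *Let $p\le n$.*

(i) *Under (A1)–(A3), take $\lambda=L^C/\sqrt n$ with $C$ large. Then PIE, projected onto $\{\|B\|_F\le c_0\}$, has root mean squared error $\lesssim n^{-1/2}$.*

(ii) *Let $x\sim N(0,I)$ and $Y=(X_1^2+X_2^2-X_3^2-X_4^2)/2$. Then $\inf_{\lambda\ge0}\|\widehat\Omega_\lambda-\Omega\|_F\ge c\,n^{-1/2}$ with probability at least $1/2$.*

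Part (i) is a standard LASSO bound of the kind in Tang, Fang and Dong (2020). Together, the results answer our question.

**Corollary 1.** *In the noiseless model, $\mathcal R(n,p,0)=0$ if $m\le0$, and*
$$\mathcal R(n,p,0)\approx\begin{cases}m^{1/2}n^{-3/4},&L^{b_0}\le m\le\sqrt n,\\ n^{-1/2},&m\ge\sqrt n.\end{cases}$$
*The first rate remains valid for $\sigma_0\le m^{1/2}n^{-3/4}$, and the second for all $\sigma_0\le c_0$.*

## 3. DISCUSSION

The error of PIE in the noiseless model has two different explanations. For $n\le p+1$ it is entirely due to the estimate, and releasing the summary amounts to releasing the data. For $n\ge p+1+\sqrt n$ it is forced by the summary. In between, the optimal rate is attained from the extreme observations alone.

Several questions remain open. The lower bound does not cover $1\le m<L^{b_0}$. For $m<\sqrt n$, we have not determined the rate at noise levels above $m^{1/2}n^{-3/4}$. We keep $s$ fixed and rely on normality. The residual-based version of PIE uses third moments of the covariates, so it is not a function of $T$ and Theorem 2 does not apply to it. Finally, we have not optimized the logarithmic factors. Algorithm 1 is designed to establish a rate, and we make no claim about its performance at practical sample sizes.

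## APPENDIX

### Appendix A: Some Useful Lemmas

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Subscripts $i$ and $I$ on a matrix select rows. An event holds *with overwhelming probability* (w.o.p.) if its complement is *negligible*, meaning that it has probability $O(n^{-t})$ for every $t$, uniformly in the parameters. We may intersect polynomially many such events.

Besides the Chernoff and Bernstein inequalities, we use the following known facts.

**(F1)** Let $G$ be standard Gaussian with $m$ columns and let $B$ be fixed. Then w.o.p. $\|BG\|\le\|B\|_F+(\sqrt m+L)\|B\|$ and $\|BG\|_F\lesssim\sqrt m\|B\|_F$. If $B$ is diagonal, then w.o.p.
$$\|G^\top BG-\operatorname{tr}(B)I\|\le C\{(m+L^2)^{1/2}\|B\|_F+(m+L^2)\|B\|\}.$$
These follow from Gaussian comparison and concentration, and from Bernstein's inequality on a net (Vershynin, 2018).

**(F2)** A polynomial of bounded degree in independent normal or Rademacher variables is w.o.p. $\lesssim$ its $L^2$ norm (hypercontractivity; O'Donnell, 2014).

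**(F3)** A centered Gaussian $d_1\times d_2$ matrix $J$ with $\|EJJ^\top\|,\|EJ^\top J\|\le\tau$ satisfies $\Pr(\|J\|>t)\le(d_1+d_2)e^{-t^2/(2\tau)}$. Independent $d\times d$ matrices with $0\preceq V_l\preceq rI$ and $\sum EV_l\succeq\nu I$ satisfy $\Pr\{\lambda_{\min}(\sum V_l)\le2\nu/3\}\le de^{-\nu/(18r)}$ (Tropp, 2012).

**(F4)** Let $g$ be standard normal and $V$ a compactly supported Lipschitz vector field. Put $\delta^*(V)=\langle g,V\rangle-\operatorname{div}V$. If $f$ is smooth near the support of $V$, then $E\langle\nabla f,V\rangle=E\{f\delta^*(V)\}$. Moreover $E\delta^*(V)^2\le E|V|^2+E\|\nabla V\|_F^2$ (Nualart, 2006, Section 1.3).

**(F5)** On a cube in $\mathbb R^q$, a nonzero polynomial $f$ of degree at most two satisfies $|f|\le t\sup|f|$ on at most a fraction $4q\sqrt t$ of the volume (Brudnyi and Ganzburg, 1973).

**Lemma 1.** *Let $U_1$ be fixed with orthonormal columns. Let $U_2$ be uniform among matrices with orthonormal columns orthogonal to $U_1$, and independent of $\Xi_1,\Xi_2$. Then (2.1) is a standard Gaussian matrix.*

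*Proof.* Split a standard Gaussian matrix along $\operatorname{col}(U_1)$ and its complement. The two parts are independent. In the polar decomposition of the second, the orthonormal factor is uniform and independent of the Gram matrix. ∎

**Lemma 2.** *Let $a$ and $Z$ have the same size, and let $B$ minimize $\|a-ZB\|_F$ over symmetric matrices. Then*
$$\|aZ^\top-Za^\top\|_F^2\ge2\lambda_{\min}(Z^\top Z)\|a-ZB\|_F^2.$$

*Proof.* Replacing $a$ by $r=a-ZB$ does not change the left side. The normal equations make $Z^\top r$ antisymmetric, so the left side equals $2\|rZ^\top\|_F^2+2\|Z^\top r\|_F^2$. ∎

### Appendix B: The Extreme Observations

Assume the conditions of Theorem 1. Let $\mathcal A$ contain the active covariates, with $|\mathcal A|\le 2s$. Put $\delta=n^{-1/2}$ and $\pi=n_0/n$. Define $y_1$ by $\Pr(|Y|>y_1)=2\pi$, and set $y_0=y_1-L^{-2}$. Call observation $i$ *extreme* if $|Y_i|>y_0$.

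**Lemma 3.** *The following hold w.o.p.*

(a) *All $|Y_i|$, $|z_i|^2$ and $\varepsilon_i^2$ are at most $CL^2$. At least $n_0$ of the $|Y_i|$ exceed $y_1$, and at most $32n_0$ observations are extreme.*

(b) *Every interval of length $L^2\delta$ contains fewer than $L$ extreme responses.*

(c) *At most $n_0/2$ extreme responses lie within $4L\delta$ of another extreme response.*

(d) *For every symmetric $H$ with $\|H\|_F=1$, at most $n_0/4$ extreme observations have $|z_i^\top Hz_i|\le L^{-11}$.*

*Proof.* Write $Y=\phi(g)=\alpha+b^\top g+g^\top Mg$. Here $g\in\mathbb R^q$ is standard normal and includes $\varepsilon$ as a coordinate, $|b|\le C$ and $c\le\|M\|\le C$. Let $\bar F(y)=\Pr(|Y|>y)$. Taking $g$ close to the leading eigendirection of $M$ shows that $\bar F(c_1L)\ge n^{-1/4}$ for small $c_1$. Hence $y_1\ge c_1L$.

Let $\mathcal B=\{|g|\le c_2L\}$ with $c_2$ small. Its complement has negligible probability $\eta$. If $g\in\mathcal B$ and $|\phi(g)|\ge c_1L/2$, then $|\alpha|+|b^\top g|\le|\phi(g)|/4$. It follows that $|\phi((1+t)g)|\ge|\phi(g)|+t$ for $0\le t\le1$. This dilation reduces the measure of a subset of $\mathcal B$ by at most a factor $e^{tL^2}$. Thus
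$$\bar F(y+t)\ge e^{-tL^2}\{\bar F(y)-\eta\}\qquad(y\ge c_1L/2).$$
In particular, $\bar F(y_0-L^{-2})\le16\pi$, and
$$\Pr(y<|Y|\le y+t)\le16\pi L^2t+\eta\qquad(y\ge y_0).$$

Part (a) follows from normal tails and Chernoff's inequality. An interval of length $2L^2\delta$ contains on average fewer than one extreme response. It therefore contains $L$ or more with probability at most $1/\lceil L\rceil!$. A union bound over a grid gives (b).

For (c), reveal the responses in turn. While at most $32n_0$ are extreme, the next one is extreme and within $4L\delta$ of an earlier extreme response with probability $O(\pi L^{-3})$. There are w.o.p. at most $n_0/6$ such arrivals, and each adds at most three to the count in (c).

For (d), tile $\mathbb R^q$ by cubes of side $L^{-4}$. On a cube meeting $\mathcal B$, the normal density varies by a factor at most two, and $\phi$ varies by at most $L^{-2}$. So the cubes meeting $\mathcal B\cap\{|\phi|>y_0\}$ have total mass at most $16\pi$.

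The coefficients of the polynomial $g\mapsto z^\top Hz$ have norm at least $c$. Dilating any of these cubes about its center by $CL^5$ covers the unit ball, so the supremum of $|z^\top Hz|$ on the cube is at least $cL^{-10}$. By (F5), $\Pr(|Y|>y_0,\ |z^\top Hz|\le2L^{-11})=o(\pi)$. Apply Chernoff's inequality on an $L^{-14}$-net of matrices $H$. ∎

**Lemma 4.** *Fix data satisfying Lemma 3, and let $W$ in (2.2) be standard Gaussian. Then w.o.p. Step 1 retains at least $n_0/2$ eigenvalues. Each retained vector $Q=Wv$ is within distance $\lesssim(m/n)^{1/2}$ of some $\pm e_i$, and these indices $i$ are distinct and extreme.*

*Proof.* We may realize $\operatorname{col}(W)^\perp$ as the span of a standard Gaussian $n\times(m+q)$ matrix $N$. Let $y_1-L^{-2}/2\le|t|\le L^3$. Let $G_t$ be the diagonal matrix with entries $(Y_j-t)^{-1}$, possibly with one entry $i$ replaced by zero. Suppose that all the remaining $Y_j$ are at distance at least $\delta$ from $t$. By (a) and (b),
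$$\|G_t\|\le\sqrt n,\qquad\|G_t\|_F^2\le5nL^4,\qquad-\operatorname{sgn}(t)\operatorname{tr}G_t\ge\frac n{4L^3}-32n_0\sqrt n\ge\frac n{5L^3}.$$
By (F1), w.o.p. $N^\top G_tN$ is definite with sign $-\operatorname{sgn}(t)$, and its inverse has norm $\lesssim1/n$. If entry $i$ was removed, then $N_i$ is independent of $G_tN$ and $N^\top G_tN$. Hence w.o.p.
$$|G_tN(N^\top G_tN)^{-1}N_i|\lesssim\|G_tN\|_F/n\lesssim(m/n)^{1/2}.\tag{B.1}$$
The derivatives in $t$ are polynomially bounded, so a polynomial grid makes these statements uniform in $t$ and $i$.

Suppose first that no entry is removed and $t>0$. The spaces $\operatorname{col}(W)$ and $\operatorname{col}(G_tN)$ are complementary, and orthogonal for the form $D-tI$. On the second space this form is $N^\top G_tN$, which is negative definite. By the law of inertia, $t$ is not an eigenvalue of (2.2), and equally many eigenvalues and responses exceed $t$. The symmetric statement holds for $t<0$.

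Call a connected component of $\bigcup_j(Y_j-\delta,Y_j+\delta)$ a cluster. By (b), each cluster meeting $\{|y|\ge y_1-L^{-2}/4\}$ has length at most $2L\delta$. By the last paragraph it contains as many eigenvalues as responses, and this region contains no eigenvalue outside the clusters.

By (a), the top $n_0$ eigenvalues have modulus at least $y_1-2L\delta$. If one is discarded, all responses in its cluster are counted in (c). So at least $n_0/2$ are retained. A retained eigenvalue $\mu$ lies in a cluster with a single response $Y_i$.

Finally, $N^\top Q=0$ and $(D-\mu I)Q\in\operatorname{col}(N)$. With entry $i$ removed from $G_\mu$, these equations give
$$Q=Q_i\{e_i-G_\mu N(N^\top G_\mu N)^{-1}N_i\}.$$
Now apply (B.1). ∎

### Appendix C: Rotations That Preserve the Summary

In this appendix and Appendix F, the rows of $Z$ are independent copies of $z=(1,g_1,\dots,g_{15})^\top$, with $g$ standard normal, and
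$$Y=(g_1^2+g_2^2-g_3^2-g_4^2)/2.$$
Put $\widetilde Z=[Z,DZ]$, and let $P$ be the projection onto $\operatorname{col}(Z)^\perp$.

The response is a difference of two independent standard exponential variables. It has density $e^{-|y|}/2$. The smaller of the two variables is exponential with mean $1/2$ and independent of $Y$. Hence $E(zz^\top\mid Y)$ is diagonal with entries at least $1/2$, and $E(g_1^2\mid Y)=1/2+Y_+$.

Our aim is to produce a prescribed velocity of $Z$ by a rotation of $\mathbb R^n$ that does not change $T$. Lemmas 5 and 6 control the dual of this linear problem, and Lemma 7 solves it.

**Weights.** Fix $\kappa\in[1,\sqrt n]$, and set
$$\rho(y)=\max(ne^{-|y|},\sqrt n),\qquad\omega(y)=\max\{1/\rho(y),\kappa/n\}.$$
Then $1\le\rho\omega\le\kappa$ and $\kappa/n\le\omega\le n^{-1/2}$. Both functions vary by a bounded factor on intervals of bounded length, where we omit their arguments. Write $\rho_i=\rho(Y_i)$, $\omega_i=\omega(Y_i)$ and $\boldsymbol\omega=\operatorname{diag}(\omega_i)$.

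Call $i,j$ *near* if $|Y_i-Y_j|\le\min(\omega_i,\omega_j)$; this includes $i=j$. Put $c_{ij}=0$ for near indices, and $c_{ij}=(Y_i-Y_j)^{-1}$ otherwise.

**Cells.** Divide the *core* $[-\lfloor L/2\rfloor,\lfloor L/2\rfloor)$ into unit intervals. Bisect each repeatedly until the length lies in $[L^6\omega,2L^6\omega)$, with $\omega$ evaluated at the left end of the unit interval. The intervals of all $O(L)$ generations are called *cells*. A cell $I$ has length $|I|$ and contains $\ell_I$ responses. We also write $I$ for the set of their indices. Let $I_0=[0,1)$.

The following hold w.o.p.

- **(R1)** Every cell has $c\rho|I|\le\ell_I\le C\rho|I|$. Every interval $J$ with $|J|\le2$ contains at most $C(\rho|J|+L^2)$ responses. At most $C\sqrt n$ responses lie outside the core, and $\max|Y_i|\le L^2$.
- **(R2)** We have $\max|z_i|\le CL$, $Z_I^\top Z_I\succeq c\ell_I\mathrm{Id}$ for every cell, and $\widetilde Z_{I_0}^\top\widetilde Z_{I_0}\succeq cn\,\mathrm{Id}$.

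Indeed, (R1) follows from Chernoff's inequality on a grid. The matrix bounds in (R2) follow from Bernstein's inequality, applied conditionally on the responses for the cells, since $\ell_I\ge cL^6$.

Under (R1), each $i$ has at most $CL^2\rho_i\omega_i$ near partners. Summing over unit intervals, and over dyadic shells around $Y_i$, gives
$$\sum_i\rho_i^{-1}\lesssim1,\qquad\sum_i\omega_i\lesssim\kappa,\qquad\sum_{j:|Y_i-Y_j|\le1}|c_{ij}|\lesssim\rho_i,\qquad\sum_j|c_{ij}|\lesssim n.\tag{C.1}$$
Also $|c_{ij}|\le n/\kappa$.

**The dual space.** A *pair* $(a,H)$ consists of $a\in\mathbb R^{n\times16}$ and a symmetric $n\times n$ matrix $H$ with
$$H_{ij}=c_{ij}(a_i^\top z_j-a_j^\top z_i)\quad\text{whenever }i,j\text{ are not near}.$$
The near entries of $H$ are free. Pairs of the form $(ZB+DZB',\,ZB'Z^\top)$, with $B,B'$ symmetric, are called *trivial*.

Let $\mathcal H$ be the space of all matrices $M=\boldsymbol\omega^{1/2}HP$, with the Frobenius inner product. Trivial pairs give $M=0$. For $d\in\mathbb R^{n\times16}$, define
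$$\|d\|_\sharp=\max_i|d_i|+\max_{\text{cells }I}\ell_I^{-1/2}\|Z_I^\top d_I+d_I^\top Z_I\|_F.$$

**Lemma 5.** *Assume (R1) and (R2). From each pair one can subtract a trivial pair, depending linearly on it, so that the following hold uniformly in $\kappa$.*

(i) $n\sum_i\omega_i|a_i|^2+\|\boldsymbol\omega^{1/2}H\|_F^2\lesssim\|M\|_F^2$.

(ii) $|a_i|^2\lesssim\|M\|_F^2/\rho_i$ *for all $i$.*

(iii) $|\langle a,d\rangle|\lesssim\|M\|_F\|d\|_\sharp$ *for all $d$.*

*Proof.* By homogeneity it suffices to treat $\|M\|_F\le1$ and $\|d\|_\sharp\le1$.

For a cell $I$, let the symmetric matrix $B_I$ minimize the norm of $r=a_I-Z_IB_I$. Near indices contribute at most $CL^4\rho\omega\|r\|_F^2=o(\ell_I)\|r\|_F^2$ to $\|rZ_I^\top-Z_Ir^\top\|_F^2$. The other entries are bounded by $|I||H_{ij}|$. Lemma 2 therefore gives
$$\|a_I-Z_IB_I\|_F^2\le C|I|^2\|H_{II}\|_F^2/\ell_I.\tag{C.2}$$

(i) Write $H=H^\circ+bZ^\top$ with $H^\circ=HP$. Then $\|H^\circ_{I_0I_0}\|_F^2\le n/\kappa$. Since $H$ is symmetric, $bZ^\top-Zb^\top=H^{\circ\top}-H^\circ$. Lemma 2 yields a symmetric $B'$ with $\|b_{I_0}-Z_{I_0}B'\|_F^2\lesssim1/\kappa$.

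Subtract $(DZB',ZB'Z^\top)$. This leaves $H^\circ$ unchanged and gives $\|H_{I_0I_0}\|_F^2\lesssim n/\kappa$. Next subtract $(ZB_{I_0},0)$. By (C.2), we now have $\|a_{I_0}\|_F^2\lesssim1/\kappa$. Both subtractions are linear.

For any $i$, and any $j\in I_0$ not near $i$,
$$(a_i-Y_ib_i)^\top z_j+b_i^\top(Y_jz_j)=(Y_i-Y_j)H^\circ_{ij}+a_j^\top z_i.$$
Square and sum over $j$. Deleting the $\lesssim\sqrt n$ near rows changes only the constant in the last bound of (R2). Hence
$$n(|a_i|^2+|b_i|^2)\lesssim|H_i^\circ|^2+1/\kappa.$$
Multiply by $\omega_i$, sum over $i$, and use (C.1) and $\|Z\|^2\lesssim n$. This proves (i).

(ii) Put $\eta_I^2=\sum_{i\in I}\omega_i|H_i|^2$. By (i), these numbers sum to $\lesssim1$ over disjoint cells. By (C.2),
$$\|a_I-Z_IB_I\|_F^2\lesssim|I|\eta_I^2/(\rho\omega).$$
With (R1), (R2) and $\rho\omega\ge1$, we obtain
$$\begin{aligned}\|a_I-Z_IB_I\|_F^2&\lesssim\eta_I^2/\rho&&\text{for a finest cell }I,\\ \|B_{I'}-B_I\|_F^2&\lesssim\eta_I^2/\rho&&\text{for a half }I'\text{ of a bisected cell }I,\\ \|B_I\|_F^2&\lesssim1/\rho&&\text{for a unit cell }I.\end{aligned}\tag{C.3}$$
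The last line uses $\|Z_IB_I\|_F^2\le\|a_I\|_F^2\lesssim1/(n\omega)\le1$. Telescoping over the generations proves (ii) in the core. Outside the core $\rho_i\le e\sqrt n$, and (i) gives the stronger bound $\sum|a_i|^2\lesssim n^{-1/2}$.

(iii) By this bound and Cauchy–Schwarz, the indices outside the core contribute $\lesssim1$. In the core, use the same telescoping sum. Since the $B_I$ are symmetric, only the symmetric part of $Z_I^\top d_I$ enters. Each term of the first two types in (C.3) contributes $\lesssim\eta_I|I|^{1/2}$. By Cauchy–Schwarz, these sum to $\lesssim1$ over the finest cells and over each generation. Each of the $O(L)$ unit cells contributes $\lesssim1$. ∎

**Lemma 6.** *Assume (R1) and (R2), and let $\{M_\gamma\}$ be an orthonormal basis of $\mathcal H$. Then $\|\sum_\gamma M_\gamma M_\gamma^\top\|\le\tau:=CL^C\kappa$, where $C$ does not depend on $\kappa$.*

*Proof.* Use the linear representatives of Lemma 5. For a unit vector $v$,
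$$\sum_\gamma|M_\gamma^\top v|^2\le\sum_j\ \sup_{\|M\|_F\le1}\Big(\sum_iH_{ij}\omega_i^{1/2}v_i\Big)^2.$$
Split the inner sum into three parts.

The square of the part with $i$ near $j$ is $\lesssim\sum_{i\text{ near }j}v_i^2$, by (i). The sum over $j$ is $\lesssim\kappa$.

The other terms with $|Y_i-Y_j|\le1$ total $\lesssim\sum_i|c_{ij}|(\omega_i/\rho_i)^{1/2}|v_i|$, by (ii). By (C.1), this kernel has row and column sums $\lesssim\sqrt\kappa$. Schur's test bounds the sum of squares by $\lesssim\kappa$.

In the remaining terms $|c_{ij}|<1$, so they total
$$\lesssim\Big(\sum_i\omega_i|a_i|^2\Big)^{1/2}+|a_j|\Big(\sum_i\omega_i\Big)^{1/2}\lesssim n^{-1/2}+(\kappa/\rho_j)^{1/2}.$$
The sum of squares is again $\lesssim\kappa$. ∎

Now let $L^{b_0}\le m\le\sqrt n$ and $\kappa=m/L^{b_0}$. We fix $b_0$ so large that $m\ge\tau L^4$. Let $G$ be an independent standard Gaussian $n\times m$ matrix with columns $G^{(l)}$, and put $N=PG$. Define operators on $\mathcal H$ by
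$$J_lM=MG^{(l)},\qquad\mathcal T=m^{-1}\sum_lJ_l^\top J_l.$$
Then w.o.p. we have:

- **(R3)** $\lambda_{\min}(\mathcal T)\ge\frac12$, $\ \max_l\|J_l\|^2\le\tau L^2$, and $\max_i\|\sum_j|c_{ij}|(G_jG_j^\top+N_jN_j^\top)\|\lesssim n$.

To see this, note that $EJ_l^\top J_l=I$ and $EJ_lJ_l^\top=\sum M_\gamma M_\gamma^\top$. The second bound follows from (F3). Truncating $J_l^\top J_l$ at norm $\tau L^2$ leaves its mean above $3I/4$, so (F3) also gives the first bound. The third follows from (F1), (C.1) and $m\max|c_{ij}|\le nL^{b_0}$.

**Lemma 7.** *Assume (R1)–(R3), possibly with the constants relaxed by a fixed factor. Let $d$ not depend on $G$. Suppose that $Z^\top d$ and $Z^\top Dd$ are antisymmetric and that $\|d\|_\sharp\lesssim1$. Then there are an antisymmetric matrix $A$ and an $n\times m$ matrix $K$, both smooth in $G$, such that*
$$AZ=d,\qquad DA-AD=KN^\top+NK^\top,$$
$$\|AG\|_F^2+\|\nabla_G(AG)\|_F^2\lesssim n^{3/2}/m.$$

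*Proof.* The functional $\langle a,d\rangle$ vanishes on trivial pairs. By Lemma 5, it equals $\langle M,M_0\rangle$ for some $M_0\in\mathcal H$ with $\|M_0\|_F\lesssim1$. Define
$$M_*=\mathcal T^{-1}M_0,\quad K=\boldsymbol\omega^{1/2}M_*G/m,\quad S=KN^\top+NK^\top,\quad A_{ij}=c_{ij}S_{ij}.$$
For every pair,
$$\langle S,H\rangle=2m^{-1}\langle M_*G,MG\rangle=2\langle\mathcal TM_*,M\rangle=2\langle a,d\rangle.$$
Taking $a=0$ shows that $S$ vanishes at near indices, so $DA-AD=S$. For general $a$, the left side is then $2\langle a,AZ\rangle$. Hence $AZ=d$.

We next bound $K$. Let $\partial$ denote differentiation in $G$ along an independent standard Gaussian direction $G'$, and let $E'$ average over $G'$. Thus $\|\nabla_Gf\|_F^2=E'\|\partial f\|_F^2$. We have $\|M_*\|_F\lesssim1$ and $\|M_*G\|_F^2=m\langle M_*,M_0\rangle\lesssim m$.

Put $y=(\partial\mathcal T)M_*$. Then $\partial M_*=-\mathcal T^{-1}y$, so $\|(\partial M_*)G\|_F^2=m\langle y,\mathcal T^{-1}y\rangle\le Cm\|y\|_F^2$. Moreover,
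$$\begin{aligned}E'\|y\|_F^2&\le\frac2{m^2}\sum_\gamma\big(\|M_\gamma^\top M_*G\|_F^2+\|M_*^\top M_\gamma G\|_F^2\big)\\&\le\frac2{m^2}\big(\tau\|M_*G\|_F^2+m\tau L^2\|M_*\|_F^2\big)\lesssim1.\end{aligned}$$
Since $\|\boldsymbol\omega\|\le n^{-1/2}$, we conclude that
$$\|K\|_F^2+E'\|\partial K\|_F^2\lesssim n^{-1/2}/m.\tag{C.4}$$

Finally, let $\|B\|_c^2=\sum|c_{ij}|B_{ij}^2$. By (R3), $\|VN^\top\|_c^2+\|VG^\top\|_c^2\lesssim n\|V\|_F^2$ for every $V$. By duality, $\|(c_{ij}B_{ij})G\|_F^2\lesssim n\|B\|_c^2$ for every $B$. By (C.1), $E'\|K(PG')^\top\|_c^2\lesssim n\|K\|_F^2$. Thus (C.4) gives
$$\|S\|_c^2+E'\|\partial S\|_c^2\lesssim n^{1/2}/m.$$
This bounds $AG$ and $(\partial A)G$ as required. The remaining term satisfies
$$E'\|AG'\|_F^2=m\|A\|_F^2\le m\max|c_{ij}|\,\|S\|_c^2\lesssim n^{3/2}/m.\qquad∎$$

### Appendix D: Proofs of the Propositions and Corollary 1

*Proof of Proposition 1.* Let $B=(X^\top X)^{1/2}$ and $U=XB^+$, so that $UU^\top=I_n$. On the range of $B$, the known matrix $B^+X^\top DXB^+=U^\top DU$ has simple eigenvalues $Y_i$ with unit eigenvectors $\pm U^\top e_i$. Multiplying by $B$ gives $\pm(1,x_i^\top)^\top$, and the first coordinate fixes the sign. The last assertion holds because $x$ has a density and $Y$ has no atoms. ∎

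*Proof of Proposition 2.* (i) By (F2), w.o.p. all entries of $\widehat\Sigma-\Sigma$ and $\widehat\Lambda-\Lambda$ are $\lesssim n^{-1/2}$. All entries of $2\widehat\Sigma\Omega\widehat\Sigma-\widehat\Lambda$ are then at most $\lambda/2$ in modulus. Put $\Delta=\widehat\Omega_\lambda-\Omega$. Since $\Omega$ has at most $s^2$ nonzero entries, comparing the values of (1.2) gives
$$\|\Delta\|_1\le4s\|\Delta\|_F,\qquad\operatorname{tr}(\Delta^\top\widehat\Sigma\Delta\widehat\Sigma)\le2s\lambda\|\Delta\|_F.$$
By the first inequality, the trace is at least $\{c_0^{-2}-o(1)\}\|\Delta\|_F^2$. Hence $\|\Delta\|_F\le C\lambda$. The projection controls the exceptional event.

(ii) If $\|\Delta\|_F<1/2$, the first two diagonal entries of $\widehat\Omega_\lambda$ are positive. By the optimality conditions, the first two diagonal entries of $\widehat\Lambda-2\widehat\Sigma\widehat\Omega_\lambda\widehat\Sigma$ both equal $\lambda$. Let $\xi_n$ be the difference of the corresponding entries of $\widehat\Lambda-2\widehat\Sigma\Omega\widehat\Sigma$. Then $|\xi_n|\le4\|\widehat\Sigma\|^2\|\Delta\|_F$. We have $\|\widehat\Sigma\|=O_p(1)$ and
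$$\xi_n=n^{-1}\sum_i(Y_i-2)(X_{i1}^2-X_{i2}^2)+O_p(n^{-1}).$$
The summands have mean zero and positive variance, so the central limit theorem gives the claim. ∎

*Proof of Corollary 1.* Let $n\ge(2s+1)(s+1)$. Almost surely, no nonzero polynomial of degree at most two in at most $2s$ covariates vanishes at every $x_i$. Noiseless data therefore determine $\Omega$, and Proposition 1 settles $m\le0$. For the upper bounds, use Theorem 1 if $m\le\sqrt n/L^6$, and Proposition 2(i) otherwise. The lower bounds follow from Theorem 2, since $\mathcal R$ is nondecreasing in $\sigma_0$. ∎

### Appendix E: Proof of Theorem 1

Let $\mathcal A$ contain the active covariates, so that $Y_i=z_i^\top Bz_i+\sigma\varepsilon_i$ with $\|B\|_F\le C$. Given $(Z,D)$, the matrix $X_{\mathcal A^c}$ is $Z$ times a fixed matrix, plus a matrix with i.i.d. centered Gaussian rows. Hence $U_2$ is conditionally uniform. By Lemma 1, $W$ is standard Gaussian and independent of $(Z,D)$, so Lemmas 3 and 4 apply.

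Index the retained eigenvectors by their observations $i$. Choose their signs so that $Q^{(i)}=e_i+r^{(i)}$ with $|r^{(i)}|^2\lesssim\nu:=m/n$. Because $|Q^{(i)}|=1$, we have $|r_i^{(i)}|\lesssim\nu$ and
$$|\mu_i-Y_i|=\Big|\sum_j(Q_j^{(i)})^2(Y_j-Y_i)\Big|\lesssim\nu.$$

Multiply the rows of $W$ by independent random signs $\theta_j$. This preserves the law of $W$ and the eigenvalues, and multiplies $Q_j^{(i)}$ by $\theta_j$. Condition on everything except these signs. Up to an irrelevant overall sign,
$$|\hat z_i-z_i-\Delta_i|\lesssim\nu,\qquad\Delta_i=\theta_i\sum_{j\ne i}\theta_jr_j^{(i)}z_j.$$
By (F2), w.o.p. $|\Delta_i|\lesssim\sqrt\nu$. Therefore
$$\big\|(\mu_i-\hat z_i^\top B\hat z_i)\hat z_i\hat z_i^\top+2(z_i^\top B\Delta_i)z_iz_i^\top\big\|_F\lesssim\nu+\sigma_0.$$
Each entry of $\sum_i(z_i^\top B\Delta_i)z_iz_i^\top$ is a mean zero quadratic form in the signs, with variance $\lesssim n_0\nu$. It is w.o.p. $\lesssim(n_0\nu)^{1/2}$.

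By Lemmas 3(d) and 4, $\sum_i(\hat z_i^\top H\hat z_i)^2\gtrsim n_0\|H\|_F^2$ for all symmetric $H$. The normal equations now give, w.o.p.,
$$\|\widetilde\Omega_{\mathcal A}-\Omega\|_F\lesssim(\nu/n_0)^{1/2}+\nu+\sigma_0\lesssim m^{1/2}n^{-3/4}+\sigma_0.$$

This holds simultaneously for all such $\mathcal A$, with a common bound $\epsilon$. Let $\mathcal A_*$ have size $s$ and contain the active covariates. Its criterion in Step 3 is at most $2\epsilon$, so the same is true for $\widehat{\mathcal A}$. Taking $\mathcal A=\widehat{\mathcal A}\cup\mathcal A_*$ gives $\|\widetilde\Omega_{\widehat{\mathcal A}}-\Omega\|_F\le3\epsilon$. Step 4 does not increase the error, and bounds it by $2c_0$ on the exceptional event. ∎

### Appendix F: Proof of Theorem 2

Appending independent standard normal covariates gives a summary that contains the original one. We may therefore assume $L^{b_0}\le m\le\sqrt n$.

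Take $Z$ and $D$ as in Appendix C, and write $Y=z^\top\Omega_0z$. Let $R$ be an independent Haar rotation of $\mathbb R^{16}$ that fixes the intercept coordinate. Let the first 16 columns of $X$ be $ZR$, and let the others be independent standard Gaussian. Ignoring zero rows and columns, $\Omega=R^\top\Omega_0R$. This is a prior on the stated submodel.

It suffices to bound the Bayes risk from below. By Jensen's inequality and density in $L^2$, we may take $\widehat\Omega(T)$ to be nonrandomized, smooth and compactly supported.

**Step 1. Averaging out the inactive covariates.** Let $[Z',G]$ have full column rank and let $D$ be any symmetric matrix. Let $U_1$ be an orthonormal basis of $\operatorname{col}(Z')$, and $U_2$ a uniformly random orthonormal basis of $\operatorname{col}[Z',G]^\perp$. Form $W$ by (2.1), put $X=[Z',W]$, and define
$$F(Z',G,D)=E\,\widehat\Omega(X^\top X,X^\top DX).$$
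The function $F$ is bounded, and it is smooth because bases can be chosen smoothly in a neighborhood of any point. For standard Gaussian $G$, Lemma 1 and Jensen's inequality give
$$E\|F(ZR,G,D)-\Omega\|_F^2\le E\|\widehat\Omega-\Omega\|_F^2.\tag{F.1}$$

For orthogonal $O$, we have $F(OZ',OG,D)=F(Z',G,O^\top DO)$. When $Z'=ZR$ we also have $X^\top N=0$, so adding $KN^\top+NK^\top$ to $D$ does not change $F$. Consequently, if $A$ is as in Lemma 7, the derivative of $F$ in its first two arguments along $(AZR,AG)$ is zero.

**Step 2. Choosing the velocity.** Write $Z=[Z_0,W_1]$, where $Z_0$ has five columns. Let $E_0$ be an orthonormal basis of $\operatorname{col}[Z_0,DZ_0]$, chosen as a function of $Z_0$. Then $E_0^\top W_1$ is a standard Gaussian $10\times11$ matrix. Its signed maximal minors form a vector in its kernel. Pad this vector with five leading zeros to obtain $h\in\mathbb R^{16}$. Then
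$$Z_0^\top Zh=Z_0^\top DZh=0,\qquad E|h|^2=11!.\tag{F.2}$$
On the event $\|E_0^\top W_1\|_F\le L$, which holds w.o.p., both $h$ and $\nabla_{W_1}h$ are $\lesssim1$.

Let $e$ be the coordinate vector of $g_1$. Put
$$\Gamma=he^\top-eh^\top,\qquad\zeta_i=\frac{e^\top z_i}{1/2+(Y_i)_+},\qquad d^0=Zhe^\top-\zeta h^\top.$$
If $h$ is replaced by any of the last eleven coordinate vectors, then $E(z_id_i^{0\top}\mid Y_i)=\Gamma$. Bernstein's inequality, conditionally on the responses, gives w.o.p. for each of these eleven vectors
$$\|Z_I^\top d_I^0-\ell_I\Gamma\|_F\lesssim\sqrt{\ell_I},\qquad\|Z^\top D^jd^0-\operatorname{tr}(D^j)\Gamma\|_F\lesssim\sqrt n,\tag{F.3}$$
for all cells $I$ and $j=0,1$. By linearity, (F.3) also holds for the actual $h$.

Let $\Psi_j$ be the upper triangular matrix with
$$\Psi_j+\Psi_j^\top=Z^\top D^jd^0+d^{0\top}D^jZ.$$
Since $\Gamma$ is antisymmetric, $\|\Psi_j\|_F\lesssim\sqrt n$. By (F.2), the first five columns of $\Psi_j$ vanish. Set
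$$\Theta=(\widetilde Z^\top\widetilde Z)^{-1}\begin{pmatrix}\Psi_0\\\Psi_1\end{pmatrix},\qquad d=d^0-\widetilde Z\Theta.$$
Then $Z^\top d$ and $Z^\top Dd$ are antisymmetric. By (R2), $\|\Theta\|_F\lesssim n^{-1/2}$, so (F.3) gives $\|d\|_\sharp\lesssim1$. Lemma 7 supplies a matrix $A$. Put $V_2=AG$.

The first five columns of
$$d-Z\Gamma=(Ze-\zeta)h^\top-\widetilde Z\Theta$$
vanish. Let $V_1$ consist of the other eleven. The gradients of $\Psi_j$ and $\widetilde Z^\top\widetilde Z$ in $W_1$ are $\lesssim\sqrt n$, so that of $\Theta$ is $\lesssim n^{-1/2}$. Therefore
$$\|V_1\|_F^2+\|\nabla_{W_1}V_1\|_F^2\lesssim n\le n^{3/2}/m.\tag{F.4}$$

Let $\mathcal D$ denote differentiation along the velocities $\Gamma R$, $V_1$ and $V_2$ for $R$, $W_1$ and $G$, with $Z_0$ and $D$ fixed. Then $\mathcal D(ZR)=dR=AZR$, so $\mathcal DF=0$ by Step 1. On the other hand,
$$\dot\Omega:=\mathcal D\Omega=-\tfrac12R^\top(eh^\top+he^\top)R,\qquad\|\dot\Omega\|_F^2=|h|^2/2.$$

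**Step 3. A cutoff.** Consider, in this order, the following conditions:

- (R2), the bound $\|E_0^\top W_1\|_F\le L$, and (F.3) for the eleven coordinate vectors;
- $\|G\|_F\le n$, and all singular values of $[Z,G]$ are at least one;
- (R3).

These are polynomially many conditions, each holding w.o.p. Write each as $\varphi\le1$, using reciprocals for lower bounds. All the estimates above remain valid when every $\varphi\le3$.

Where the earlier conditions hold in this relaxed form and $\varphi\le3$, the function $\varphi$ is locally Lipschitz in $(W_1,G)$ with constant $n^C$. Only (R3) needs comment, because $\mathcal H$ depends on $Z$. The linear map from $a$ and the near entries of $H$ to $M$ has derivative in $Z$ at most $n^C$. By Lemma 5(i), its kernel consists of the trivial pairs, whose dimension is constant, and its nonzero singular values are at least $n^{-C}$. The orthogonal projection onto its range $\mathcal H$ therefore has polynomially bounded derivative. The same follows for $\lambda_{\min}(\mathcal T)$ and $\|J_l\|$.

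Let $\chi$ be the indicator of (R1), which depends only on $Z_0$, times the product of all factors $\min\{1,(2-\varphi)_+\}$. We set $\chi=0$ as soon as one factor vanishes. For fixed $Z_0$, it is compactly supported and $n^C$-Lipschitz. It equals one w.o.p., and its gradient vanishes almost everywhere on that event.

**Step 4. Integration by parts.** Fix an entry $(k,l)$ of the active block, and put $U=\chi\dot\Omega_{kl}$. Apply (F4) in $W_1$ and in $G$. Use Haar invariance in $R$, noting that $\Gamma$ does not depend on $R$. We obtain
$$\begin{aligned}E(\chi\dot\Omega_{kl}^2)&=E\{U\,\mathcal D(\Omega-F)_{kl}\}\\&=E\big[(\Omega-F)_{kl}\{\delta^*_{W_1}(UV_1)+\delta^*_G(UV_2)-\partial_\Gamma U\}\big],\end{aligned}$$
where $\partial_\Gamma$ is the derivative along $\Gamma R$.

On the support of $\chi$, the quantities $\dot\Omega$, $\partial_\Gamma\dot\Omega$ and $\nabla_{W_1}\dot\Omega$ are $\lesssim1$. Terms containing $\nabla\chi$ are polynomially bounded and vanish outside a negligible event. By (F4), (F.4) and Lemma 7, the expression in braces has second moment $\lesssim n^{3/2}/m$.

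Sum over the boundedly many entries, and apply Cauchy–Schwarz and (F.1). This gives
$$\frac{11!}{2}-o(1)=E(\chi\|\dot\Omega\|_F^2)\lesssim\{E\|\widehat\Omega-\Omega\|_F^2\}^{1/2}\Big(\frac{n^{3/2}}m\Big)^{1/2},$$
which is the required bound. ∎

## REFERENCES

Bien, J., Taylor, J. and Tibshirani, R. (2013). A lasso for hierarchical interactions. *Ann. Statist.* **41**, 1111–1141.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* **7**, 345–356.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

Hao, N., Feng, Y. and Zhang, H. H. (2018). Model selection for high-dimensional quadratic regression via regularization. *J. Amer. Statist. Assoc.* **113**, 615–625.

Harshman, R. A. (1970). Foundations of the PARAFAC procedure. *UCLA Working Papers in Phonetics* **16**, 1–84.

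Kasiviswanathan, S. P., Rudelson, M. and Smith, A. (2013). The power of linear reconstruction attacks. *Proc. SODA*. arXiv:1210.2381.

Lee, J. O. and Schnelli, K. (2016). Extremal eigenvalues and eigenvectors of deformed Wigner matrices. *Probab. Theory Related Fields* **164**, 165–241.

Leurgans, S. E., Ross, R. T. and Abel, R. B. (1993). A decomposition for three-way arrays. *SIAM J. Matrix Anal. Appl.* **14**, 1064–1083.

Li, K.-C. (1992). On principal Hessian directions for data visualization and dimension reduction: another application of Stein's lemma. *J. Amer. Statist. Assoc.* **87**, 1025–1039.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Tang, C. Y., Fang, E. X. and Dong, Y. (2020). High-dimensional interactions detection with sparse principal Hessian matrix. *J. Mach. Learn. Res.* **21**. arXiv:1901.07970.

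Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389–434.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, C., Chen, H. and Jiang, B. (2023). HiQR: an efficient algorithm for high-dimensional quadratic regression with penalties. arXiv:2306.00469.

Wang, C., Jiang, B. and Zhu, L. (2019). Penalized interaction estimation for ultrahigh dimensional quadratic regression. arXiv:1901.07147. Published in *Statist. Sinica* **31** (2021), 1549–1570.

Ye, C. and Yang, Y. (2018). High-dimensional adaptive minimax sparse estimation with interactions. arXiv:1804.02482.
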